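# Designing Stable Spike Patterns with Few Hidden Integrate-and-Fire Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precisely timed spike pattern seen in some neurons may be shaped by others that go unobserved. Here we determine how many neurons are needed to generate it. We study identical leaky integrate-and-fire oscillators with a common delay $\tau$ shorter than their free period, and admit self-connections and couplings of any size and sign. Every periodic pattern of $M$ spikes of $n$ neurons, with inter-spike intervals at least $\Delta$, is generated exactly by a locally exponentially stable orbit of a network of at most $\sqrt M+40\,n(1+\tau/\Delta)$ neurons. For almost every pattern, a stable non-degenerate orbit requires at least $\sqrt M$ neurons. At fixed $n$ and $\Delta$, the bounds differ by an additive constant. Purely inhibitory networks can require $M$ neurons.

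---

Recurring sequences of precisely timed spikes have been reported in cortical recordings [1,2], which sample only a small part of the underlying circuit. Memmesheimer and Timme [3,4] characterized all networks of pulse-coupled oscillators that exhibit a given periodic pattern when the spikes of *all* neurons are prescribed. They noted that some patterns have no realization, that a realization may be unstable, and that their method can accommodate hidden neurons. Later studies found that a neuron driven by random spike trains can place about 0.1–0.3 spikes per synapse [5], and showed numerically that recurrent networks with random delays stably store random spike trains [6]. In these settings a neuron that is to fire $M$ prescribed spikes uses of order $M$ inputs. Hidden units have been used to reproduce binary rasters in discrete time [7]. For non-spiking feed-forward networks, order $\sqrt M$ units are known to interpolate $M$ generic data points [8,9]; the necessary and sufficient numbers in [9] differ by a factor of two.

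These results do not tell us what hidden neurons can achieve in an autonomous network with continuous spike times. Can they turn every periodic pattern into an attractor? If so, how many does it take?

In this Letter we answer both questions for leaky integrate-and-fire oscillators with unrestricted couplings and a common delay below the free period. Every pattern becomes an attractor. For a fixed number of observed neurons and a fixed lower bound on their inter-spike intervals, the smallest network for a generic pattern of $M$ spikes has $\sqrt M+O(1)$ neurons. Asymptotically, each entry of the coupling matrix then stores one spike time, even if all these spikes belong to a single neuron. We also show what is lost without excitation and without hidden neurons.

We use the model of [3]. Each of $N$ neurons has a phase $\phi_l$ that grows at unit speed. At $\phi_l=1$ the neuron fires and is reset to $0$. A spike of neuron $j$ reaches neuron $l$ after a delay $\tau\in(0,1)$ and adds $\varepsilon_{lj}\in\mathbb R$ to its potential

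$$U(\phi_l)=\frac{1-e^{-\gamma\phi_l}}{1-e^{-\gamma}},\qquad \gamma>0. \tag{1}$$

The numbers $\gamma$ and $\tau$ are fixed. Only the couplings, including the $\varepsilon_{ll}$, are designed. A solution is *non-degenerate* if no neuron has two events (sendings or receptions) at the same time. In particular, no input is supra-threshold. A periodic solution is *stable* if, after any sufficiently small change of the phases and of the sending times of the spikes in transit, the spike times stay close to the original ones and converge exponentially to a time-shifted copy of them.

A *pattern* prescribes $T$-periodic spike trains for $n$ *visible* neurons, with $M$ spikes per period in total and at least one per neuron. Let $\Delta$ be the shortest interval between two spikes of the same neuron. A *realization* is a network of $N\ge n$ neurons together with a non-degenerate periodic solution in which the visible neurons fire exactly the pattern. Its period may be any multiple of $T$. Hidden neurons that never fire have no effect and are discarded. Our results are the following.

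**(A)** *Every pattern has a stable realization with*

$$N\le\sqrt M+40\,n\,(1+\tau/\Delta). \tag{2}$$

**(B)** *For each firing order and Lebesgue-almost every choice of spike times and period, every stable realization has at least $M$ connections, so that $N\ge\sqrt M$. If $n-1$ of the visible neurons fire only once per period, then also $N\ge\sqrt{M-n}+(n-1)/2$.*

**(C)** *Let $n=1$ and let all inter-spike intervals exceed $1$. Then a stable, purely inhibitory realization with $M+1$ neurons exists. For a nonempty open set of such patterns, every purely inhibitory realization has $N\ge M$. If the intervals lie in a fixed compact subset of $(1,\infty)$, a stable, purely inhibitory realization with $O(\sqrt M)$ neurons exists.*

**(D)** *If $\gamma(1-\tau)\ge\ln3$, no pattern with $T<\tau$ has a stable realization without hidden neurons.*

All proofs use variables in which the dynamics is linear as long as the order of events is fixed (exponentiated spike times serve a similar purpose in [10]). Put

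$$R=e^\gamma,\qquad X_l(t)=e^{\gamma(t+1-\phi_l(t))},\qquad w_{lj}=-(R-1)e^{\gamma\tau}\varepsilon_{lj}.$$

Positive *weights* $w_{lj}$ are inhibitory. Call $u=e^{\gamma t}$ the *value* of a spike sent at time $t$. By (1), $X_l$ is constant between events, neuron $l$ fires when $e^{\gamma t}$ reaches $X_l$, and

$$X_l=u\ \mapsto\ Ru\quad\text{(sending)},\qquad X_l\ \mapsto\ X_l+w_{lj}u\quad\text{(reception from $j$)}. \tag{3}$$

Given periodic spike trains, let $S_j(t)$ be the sum of the values of all spikes of neuron $j$ up to time $t$. This sum converges geometrically. The trains form a solution if the functions

$$X_l(t)=(R-1)S_l(t)+\sum_j w_{lj}S_j(t-\tau) \tag{4}$$

satisfy

$$X_l(t^-)=e^{\gamma t}\ \text{ at the firing times of } l,\qquad X_l(t^\pm)>e^{\gamma t}\ \text{ at all other times}. \tag{5}$$

In a non-degenerate periodic solution, the order of events at each neuron and the inequalities at the arrival times hold with a uniform margin. Deviations $\delta X_l$ and $\delta u$, compared at corresponding events, therefore obey the linear rules (3) exactly while the relative deviations $e^{-\gamma t}\delta X_l$ and $\delta u/u$ are small. This linear system decides stability.

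Why are $\sqrt M$ neurons necessary? Fix $N$, a set of $E$ connections, the ratio of the solution's period to $T$, and the combinatorial data stating which spikes each neuron sends and receives and in what order. There are countably many such choices. Give the first visible spike the value $1$. By (3), the weights, $e^{\gamma T}$ and the spike values of one period then range over a semialgebraic set.

A stable solution is isolated in the fiber of this set over its weights, since a periodic solution that converges to a shifted copy of it is that copy. The points isolated in their fibers form a semialgebraic set with finite fibers over $\mathbb R^E$. A semialgebraic set whose fibers over $\mathbb R^E$ have dimension at most $d$ has dimension at most $E+d$, and projections do not increase dimension [11]. The patterns obtained thus form a set of dimension at most $E$. Patterns have $M$ free parameters, namely $M-1$ relative times and the period, so this is a null set if $E<M$.

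For the second claim in (B), fix the weights and $T$. Each spike then contributes one linear equation for the spike values, and the remaining conditions are strict inequalities. Isolation means that the normalized linear system has a unique solution. Delete the $n-1$ equations of the visible neurons that fire once. What remains has a solution set of dimension at most $n-1$, and it depends only on $T$ and on the $N(N-n+1)$ weights onto the other neurons. The same dimension count gives $M\le N(N-n+1)+n$ outside a null set. This proves (B).

We turn to (A). Assume for now that $T>2\tau$, and put

$$K=\lceil T/(2\tau)\rceil\ge2,\qquad h=T/K\in(\tau,2\tau],\qquad \mu=e^{-\gamma h}.$$

A neuron whose only input is a self-connection of weight $e^{\gamma h}-R$ fires with period $h$, because $\tau<\min(1,h)$. We call it the *pacemaker*.

A further neuron can be made to fire at the times $t_0+P\mathbb Z$, with $P\in\{h,T\}$. Give it the self-weight $(1-\kappa)e^{\gamma P}-R$. Choose its weight from the pacemaker so that the pacemaker spikes received between two firings add $\kappa$ times the value of the later spike. The equality in (5) then holds. The inequalities hold at $\kappa=0$ and hence for small $\kappa>0$, provided that no pacemaker spike arrives at $t_0$ or $t_0+\tau$. We call such a neuron a *clock*. If the pacemaker is unperturbed, the relative deviation of a clock shrinks by the factor $1-\kappa$ per spike.

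Clocks let us dispose of most inequalities. Let two clocks of period $P$ have arrival times $t'$ and $t''$ with $t'<t''<t'+P$, and let them act on some neuron with weights $Ge^{-\gamma t'}$ and $-Ge^{-\gamma t''}$. They add $Ge^{\gamma(jP-\tau)}$ to (4) on the interval $[t',t'')+jP$ for each $j\in\mathbb Z$, and nothing elsewhere. For large $G$ this *shield* enforces the inequalities (5) on these intervals, whatever other fixed inputs arrive there. One pair of clocks can shield any number of neurons.

How can $\sqrt M$ neurons hold $M$ numbers and release them at irregular moments? We first solve this problem for an auxiliary system in discrete time. Let $\pi(k)=1$ if $K$ divides $k$, and $\pi(k)=0$ otherwise. A *circuit* is a recursion

$$s(k+1)=\mu s(k)+Az(k)+b+b'\pi(k) \tag{6}$$

together with a $K$-periodic solution, where $A$ is a real matrix and $b,b'$ are real vectors. Each unit $l$ is of one of three types:

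$$z_l=s_l\ \ (\textit{linear}),\qquad z_l=s_l+\mathbf 1[s_l>0]\ \ (\textit{step}),\qquad z_l=\pi s_l\ \ (\textit{sampler}).$$

Step units must have $s_l(k)\ne0$ on the periodic solution. The circuit is *stable* if the linearization of (6) decays exponentially. If one stable circuit feeds another, the linearization is block triangular and the combination is stable. A linear unit with $A_{ll}=-\mu$ can be appended to output, one step later, any affine function of the existing outputs.

*Three units suffice to generate any $K$-periodic sequence of bits $\beta(k)$ stably.* The idea, familiar from the control of chaos [12], is to select a periodic orbit of an expanding map by its symbols and to correct it once per period. Let

$$\xi(k)=\sum_{p\ge0}3^{-p-1}\,[2\beta(k+p)-1].$$

Then $\xi(k)$ has the sign of $2\beta(k)-1$, and $\xi(k+1)=3\xi(k)-2\beta(k)+1$. Take a linear unit 1, a step unit 2 and a sampler 3, with

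$$s_i(k+1)=\mu s_i-\mu z_1+3(z_1-z_3)-2(z_2-z_1)+1+3\xi(0)\pi,\qquad i=1,2,3, \tag{7}$$

where the right side is evaluated at $k$. A solution is $s_1=s_2=s_3=\xi$, and on it $z_2-z_1=\beta$. The differences $\delta s_i-\delta s_1$ shrink by the factor $\mu$ per step. A deviation common to all three units is multiplied by $3(1-\pi(k))$ and vanishes within one period. Hence (7) is stable.

Real numbers are stored as follows. Suppose we are given $C$ *channels*, a set of $M$ *requests* $(k,c)\in\{1,\dots,K\}\times\{1,\dots,C\}$, a real target for each request, and a number $y_*$.

*There is a stable circuit of $\lceil\sqrt M\rceil+7C$ units, with affine functions $y_c$ of its outputs, such that $y_c(k)$ equals the target at every request and exceeds $y_*$ at all other pairs $(k,c)$.*

The size depends neither on $K$ nor on where the requests lie. To prove this, put $q=\lceil\sqrt M\rceil$ and $m=q+C-1$. Cut $\{1,\dots,K\}$ into consecutive blocks, opening a new block only when the current one would otherwise contain more than $m$ requests. Each block but the last contains at least $m-C+1=q$ requests, and the last contains at least one. So there are at most $q\le m$ blocks. Let $\theta_j$ be the first step of block $j$. Add empty blocks with $\theta_j=K+1$ until there are $m$, and let $\chi_j(k)=\mathbf 1[k\ge\theta_j]$.

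Let $B=V^{-1}\mathrm{diag}(\lambda_1,\dots,\lambda_m)V$, with $\lambda_i\in(0,1)$ and an invertible $V$ still to be chosen. For $1\le k\le K$ define

$$\zeta(k)=\sum_{j:\ \theta_j\le k}f_{k-\theta_j}(B)\,e_j,\qquad f_0=1,\quad f_{p+1}(\lambda)=\lambda f_p(\lambda)+1-\mu, \tag{8}$$

where the $e_j$ are the coordinate vectors of $\mathbb R^m$. For $k<K$ this gives

$$\zeta(k+1)-\chi(k+1)=B\zeta(k)-\mu\chi(k). \tag{9}$$

We produce $\zeta$ with $m+1$ units. A linear unit whose only input is $\mu(1-\mu^K)\pi(k)$ outputs $\mu^k$ for $1\le k\le K$. Thus

$$\alpha_j(k)=L\,(\mu^{\theta_j-1/2}-\mu^k),\qquad L>0,$$

is an affine function of its output. It is positive for $k\ge\theta_j$ and negative for $k<\theta_j$, and $b=\alpha(k+1)-\mu\alpha(k)$ is the same for all $k<K$. Let $m$ step units obey

$$s(k+1)=\mu s(k)+(B-\mu I)\,[z(k)-\alpha(k)]+b+b'\pi(k), \tag{10}$$

and set $s=\alpha+\zeta-\chi$. For large $L$ each $s_j$ has the sign of $\alpha_j$, so $z=\alpha+\zeta$. Equation (10) for $k<K$ is then (9). We choose $b'$ such that $s(K+1)=s(1)$. The linearization has the diagonal blocks $\mu$ and $B$, so this circuit is stable.

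For channel $c$ we read out

$$\ell_c(k)=\sum_i\lambda_i^{cK}\,(V\zeta(k))_i=\sum_{j:\ \theta_j\le k}\ \sum_i\lambda_i^{cK}f_{k-\theta_j}(\lambda_i)\,V_{ij}. \tag{11}$$

A request in block $j$ involves only the columns $1,\dots,j$ of $V$. Column $j$ enters through the values at $\lambda_1,\dots,\lambda_m$ of the polynomial $\lambda^{cK}f_{k-\theta_j}(\lambda)$, which has degree $cK+k-\theta_j$. The at most $m$ requests of a block give polynomials of distinct degrees, and these are linearly independent. For generic $(\lambda_1,\dots,\lambda_m)\in(0,1)^m$, the matrix of their values therefore has full row rank, for all blocks at once. Fix such $\lambda_i$.

We now choose the columns of $V$ in succession, demanding

$$\ell_c(k)=\text{target}+\beta_c(k)\quad\text{at each request }(k,c), \tag{12}$$

with bits $\beta_c(k)$ at our disposal. Given the earlier columns, every choice of the bits of block $j$ leaves a nonempty affine space of solutions for column $j$. The vertices of a cube span their space affinely, so the union of these solution spaces spans $\mathbb R^m$ affinely. Some solution thus lies outside the span of the earlier columns. Choosing it at each stage makes $V$ invertible.

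Set $\beta_c=0$ away from the requests. Let $\beta'_c$ be $0$ at the requests and $1$ elsewhere. Generate these $2C$ bit sequences by (7), and put

$$y_c=\ell_c-\beta_c+G\beta'_c$$

with $G$ large. These functions have the required values, and we have used $m+1+6C=q+7C$ units.

Which numbers should be stored? Let $r=\lfloor2\tau/\Delta\rfloor+2$, so that $h/r<\min(\Delta,1)$. Choose nonzero offsets $o_1<\dots<o_r$ in $(\tau-h,\tau)$ with spacing $h/r$. Choose the origin of time such that no visible spike lies on the grids

$$h\mathbb Z,\qquad \pm\tau+h\mathbb Z,\qquad o_c+h\mathbb Z,\qquad o_c+\tau+h\mathbb Z. \tag{13}$$

The intervals of length $h/r$ that start at $(k+1)h+o_c+\tau$ tile the time axis. We call them the *slots* $(k,c)$. A slot contains at most one spike of each visible neuron.

We use $C=nr$ channels $(v,c)$, where $v$ is a visible neuron and $1\le c\le r$. If $v$ is to fire at time $t$ in slot $(k,c)$, we request

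$$y_{v,c}(k)=e^{-\gamma kh}\,\big[e^{\gamma t}-(R-1)S_v(t^-)\big]. \tag{14}$$

This prescription is $K$-periodic and makes $M$ requests. We take $y_*=e^{2\gamma(h+\tau)}$. To the resulting circuit we append $n$ linear units that supply $y_{v,0}(k):=\mu\,y_{v,r}(k-1)$. We then append $C$ linear *output units* with

$$z_{v,c}(k+1)=y_{v,c}(k)-y_{v,c-1}(k). \tag{15}$$

Output units feed no other unit. The circuit is stable and has $q+8C+n$ units.

Next we implement the circuit exactly, with one neuron per unit. As in the constructions of Maass [13], numbers are carried by small shifts of spike times relative to a pacemaker. Take $\sigma>0$ so small that the closed intervals of half-width $\sigma$ around distinct points of (13) are disjoint and contain no visible spike. Call these intervals *windows*. Each unit $l$ gets an offset $\hat o_l$. It is $o_c$ for the output unit $(v,c)$ and $0$ for step units. The remaining units get distinct nonzero offsets in $(-\sigma,\sigma)$.

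The pacemaker fires at $o_{\rm P}+h\mathbb Z$, and a clock called the *marker* fires at $o_{\rm M}+T\mathbb Z$. These two offsets, and a third one $o_{\rm D}$ used below, are further distinct nonzero numbers in $(-\sigma,\sigma)$. We choose $o_{\rm P}$ last, avoiding the finitely many values that the clocks exclude.

A unit is *active* at step $k$ unless it is a sampler and $\pi(k)=0$. At each active step, neuron $l$ is to send one spike, of value

$$u_l(k)=e^{\gamma kh}\,\big[e^{\gamma\hat o_l}+\eta_lz_l(k)\big]. \tag{16}$$

For small $\eta_l>0$ this spike lies inside the window containing $kh+\hat o_l$, which we call the $k$th window of $l$. Step units have $z_l\neq0$, so generic ratios of the $\eta_l$ make their spike times distinct. We shield each of these neurons outside its own windows and set

$$w_{lj}=\frac{\eta_lA_{lj}}{\mu\,\eta_j}\quad(j\ne l),\qquad w_{ll}=\frac{A_{ll}}{\mu}-(R-1). \tag{17}$$

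Each step unit also receives, with weight $\eta_le^{\gamma\tau}$, the spikes of a *gate* clock, which arrive at the times $kh$.

To verify (5), let $X_l[k]$ be the value of (4) just after the $k$th window of $l$ opens. Until the next opening, neuron $l$ is reset once if it is active, and it receives exactly the step-$k$ spikes of the units that feed it. By (16) and (17),

$$X_l[k+1]-X_l[k]=e^{\gamma kh}\,\big[\mu^{-1}\eta_l\,(Az(k))_l+a_l+a'_l\,\pi(k)\big].$$

The constants $a_l$ and $a_l'$ can be given any values through the weights from the pacemaker and the marker. Let $k^+$ be the first active step of $l$ with $k^+\ge k$. By (6), the right side of

$$X_l[k]=e^{\gamma(k^+h+\hat o_l)}+\eta_l\,e^{\gamma kh}s_l(k) \tag{18}$$

has increments of the same form. We match the two constants. Both sides of (18) tend to zero as $k\to-\infty$, so (18) holds.

No spike other than that of the gate arrives inside a neuron's own window. A linear unit or an active sampler therefore fires with the value (18), which is (16). An inactive sampler has $k^+>k$ and stays below threshold if $\eta_l$ is small. A step unit with $s_l(k)<0$ fires before the gate spike arrives, again with the value (16). If $s_l(k)>0$, the gate spike arrives first and adds $\eta_le^{\gamma kh}$, which replaces $s_l$ by $s_l+1=z_l$. No neuron fires twice in a window, because $2\sigma<1$. Thus (5) holds for all these neurons.

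Now connect the output unit $l=(v,c)$ to the visible neuron $v$ with weight $\mu/\eta_l$, and shield $v$ on the windows around $o_c+\tau+h\mathbb Z$. By (15) and (16), the spike arriving at the start of slot $(k,c)$ adds

$$e^{\gamma kh}\,\big[e^{\gamma o_c}/\eta_l+y_{v,c}(k)-y_{v,c-1}(k)\big]$$

to $X_v$. We remove the first term by adjusting the weight of the clock that ends the shield. The other terms telescope. In the unshielded part of slot $(k,c)$ we obtain

$$X_v(t)=(R-1)S_v(t)+e^{\gamma kh}\,y_{v,c}(k). \tag{19}$$

If the slot contains no spike of $v$, then $X_v(t)>e^{\gamma t}$ by the choice of $y_*$. If it contains a spike of value $u$, then (14) gives $X_v=u$ before the spike and $X_v=Ru$ after it. The slot is shorter than $1$, so (5) holds. The visible neurons fire exactly the pattern.

Is this solution stable? It need not be yet. Each spike of $v$ multiplies $\delta X_v$ by $R$, so a visible neuron whose mean rate exceeds its free rate is unstable under feed-forward drive. We therefore give each $v$ an *observer* $D$, which measures its deviation and cancels the predicted effect, as in predictor control of systems with delay [14].

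The observer is to fire at the times $t_j=o_{\rm D}+jT$. Let $\nu$ be the number of spikes of $v$ in $(t_0-\tau,t_0+\tau)$, and set

$$w_{Dv}=R-1,\qquad w_{vD}=-R^\nu,\qquad w_{DD}=-R^\nu-(R-1). \tag{20}$$

We shield $D$ outside the windows around $T\mathbb Z$. No spike reaches it inside these windows, and we choose its weight from the marker such that $X_D(t_j^-)=e^{\gamma t_j}$. We shield $v$ on the windows around $\tau+T\mathbb Z$ and give it the weight $R^\nu e^{\gamma(o_{\rm D}-o_{\rm M})}$ from the marker. On the periodic solution the marker then cancels the observer's input within this shield, so (19) is unchanged. By the choice of windows and offsets, the whole solution is non-degenerate.

After a small perturbation, the pacemaker is exactly periodic from its first spike on. We compare with the shifted solution in which it has the same timing. The linear system for the other deviations is periodic and block triangular, in the order clocks, circuit, pairs $(v,D)$. It suffices to show that each diagonal block decays. For the clocks we have seen this. For the circuit, (17) shows that $\delta s_l(k)=e^{-\gamma kh}\delta X_l[k]/\eta_l$ obeys the linearization of (6), which decays.

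For a pair $(v,D)$ with unperturbed external input, consider

$$F_j=\delta X_D(t_j^-)-\delta X_v(t_j-\tau).$$

Let $\delta u_j=\delta X_D(t_j^-)$ be the deviation of the observer's $j$th spike. It reaches $v$ before $t_{j+1}-\tau$, because $T>2\tau$. By (20), from $j$ to $j+1$ both terms of $F_j$ change by

$$-R^\nu\delta u_j+(R-1)\sum\delta u,$$

where the sum runs over the spikes of $v$ sent in $(t_j-\tau,t_{j+1}-\tau)$. Hence $F_j=F$ is constant. Between $t_j-\tau$ and $t_j+\tau$, neuron $v$ fires $\nu$ times. Just after the observer's spike arrives, we thus have

$$\delta X_v=R^\nu\,\delta X_v(t_j-\tau)-R^\nu\,\delta u_j=-R^\nu F. \tag{21}$$

This is independent of $j$. So $\delta X_v$ and $\delta X_D$ stay bounded, and the relative deviations decay like $e^{-\gamma t}$. The realization is stable.

It remains to count. Besides the circuit there are $n$ visible neurons, $n$ observers, the pacemaker, the marker and the gate. There are $2r+1$ shields of period $h$ and two of period $T$, each made of two clocks. Therefore

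$$N=\lceil\sqrt M\rceil+8nr+3n+4r+9\le\sqrt M+37\,n(1+\tau/\Delta), \tag{22}$$

since $r\le2(1+\tau/\Delta)$. If $T\le2\tau$, we replace $T$ by its least multiple exceeding $2\tau$. This multiple is at most $4\tau$ and contains $M'\le4n\tau/\Delta$ spikes. Then $\sqrt{M'}\le n+\tau/\Delta$, and (22) gives $N\le38\,n(1+\tau/\Delta)$. This proves (A).

Can inhibition alone achieve the same? Purely inhibitory networks are of special interest because their non-degenerate patterns do not amplify small timing errors [3,15]. Let a single visible neuron fire at times $t_i$, and suppose that

$$g_i=e^{\gamma(t_{i+1}-t_i)}-R>0\quad\text{for all } i.$$

By (3), the spikes it receives in $(t_i,t_{i+1})$, with weights $w$ and sending times $t$, must satisfy

$$\sum w\,e^{\gamma(t-t_i)}=g_i. \tag{23}$$

Take a pacemaker and $M-1$ clocks, all of period $T$ and with generic timing, such that one spike arrives in each interval $(t_i,t_i+1)$. Determine its weight from (23). Since $T>1$, all weights are nonnegative for small $\kappa$. The relative deviation of the visible neuron is multiplied by $R^Me^{-\gamma T}<1$ per period. This is a stable realization with $M+1$ neurons.

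For the lower bound, consider the nonempty open set of patterns whose intervals lie in $(1,2)$ and satisfy $g_{i+1}<g_i/(2MR^2)$ for $1\le i<M$. In an inhibitory network all inter-spike intervals are at least $1$, so each neuron contributes at most two terms to (23). If $W_i$ is the largest weight occurring there, then

$$W_i\le e^{\gamma\tau}g_i\le2NR^2\,W_i.$$

For $N<M$ this forces $W_1>\dots>W_M$. That is impossible, because the visible neuron has only $N$ input weights.

Now let the intervals lie in a fixed range $[I_-,I_+]\subset(1,\infty)$. With a common weight $w$, any total in $pwe^{-\gamma\tau}(1,R)$ can be produced in (23) by $p$ distinct arrivals in $(t_i,t_i+1)$. These ranges overlap for large $p$. For a sufficiently small fixed $w$, every $g_i$ is therefore obtained from a bounded number of *driver* spikes.

Put $J=2I_+\sqrt M$. We may assume $T>J+1$, since bounded $M$ is covered by the first construction. Each driver spike has $O(\sqrt M)$ others within distance $J+1$. Greedy coloring thus distributes them periodically among $O(\sqrt M)$ neurons whose inter-spike intervals all exceed $J+1$. Give these neurons the self-weight $e^{\gamma(J+1)}-R$, which delays their next firing until $J+1$ after each spike.

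Add $\lceil\sqrt M\rceil$ neurons of period $T$, a pacemaker and its clocks, with generic timing and with gaps shorter than $J$ between successive spikes. After a driver neuron has received its own spike, one of these spikes arrives before it would fire again. We choose the weight of that spike, which is positive, to postpone the firing to the required time. Each such connection is used at most once per period. Over an interval of length $I$, a driver's own relative deviation is multiplied by $e^{\gamma(J+1-I)}<1$. The linear system is triangular, so the realization is stable. This proves (C).

Finally, hidden neurons can be indispensable for stability even when they are not needed for existence. A pattern with $T<\tau$ in which each neuron fires once is realized by self-connections alone, provided that $\tau/T$ is not an integer. Consider, however, any realization without hidden neurons of any pattern with $T<\tau$. Let neuron $l$ fire $K_l\ge1$ times per period. On average $M\tau/T$ spikes are in transit, so we can choose a moment without events at which the state has dimension at most $\sum_l(1+K_l\tau/T)$.

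Let $p\ge1$ be the largest integer with $pT<\tau$, and let $\Phi$ propagate the relative deviations over the time $pT$. A spike in transit that was sent at time $t$ arrives too late to influence its counterpart sent at $t+pT$. The corresponding diagonal entry of $\Phi$ is zero. No spike sent during this time span arrives within it, so the diagonal entry for $X_l$ is $R^{pK_l}e^{-\gamma pT}$. The trace is thus independent of the couplings. If $\gamma(1-\tau)\ge\ln3$, then

$$\operatorname{tr}\Phi=\sum_le^{\gamma p(K_l-T)}>\sum_l3^{pK_l}\ge\sum_l(1+2pK_l)\ge\sum_l(1+K_l\tau/T), \tag{24}$$

where we used $K_l-T>K_l(1-\tau)$ and $\tau/T\le p+1$. The trace exceeds the dimension, so $\Phi$ has an eigenvalue outside the unit circle. This proves (D). The networks of (A) avoid this obstruction because their hidden activity has a period longer than the delay.

In summary, hidden leaky integrate-and-fire neurons can make every periodic spike pattern an exact, locally stable orbit, given unrestricted couplings and a delay below the free period. For fixed $n$ and $\Delta$, almost every pattern of $M$ spikes requires $\sqrt M+O(1)$ neurons and $M+O(\sqrt M)$ connections. An additional number of neurons proportional to $n$ cannot be avoided in general. Without excitation, the worst case rises to $M$ neurons.

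These statements concern exact spike times in a noiseless model. The construction for (A) relies on cancellations between strong couplings, and we give no bound on their size or on the basin of attraction. Open questions include (i) how the minimal size changes with bounded couplings or noise, (ii) whether the leading constant $1$ survives if each neuron must be either excitatory or inhibitory, (iii) the optimal dependence on $\tau/\Delta$, and (iv) whether the same law holds for other rise functions, for which the rules (3) are no longer linear.

---

[1] M. Abeles, H. Bergman, E. Margalit, and E. Vaadia, J. Neurophysiol. **70**, 1629 (1993).

[2] Y. Ikegaya *et al.*, Science **304**, 559 (2004).

[3] R.-M. Memmesheimer and M. Timme, Phys. Rev. Lett. **97**, 188101 (2006); arXiv:q-bio/0601003.

[4] R.-M. Memmesheimer and M. Timme, Physica D **224**, 182 (2006); arXiv:q-bio/0606041.

[5] R.-M. Memmesheimer, R. Rubin, B. P. Ölveczky, and H. Sompolinsky, Neuron **82**, 925 (2014).

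[6] H. Aguettaz and H.-A. Loeliger, arXiv:2408.01166.

[7] H. Rostro, B. Cessac, J. C. Vasquez, and T. Viéville, arXiv:0905.4810.

[8] C. Yun, S. Sra, and A. Jadbabaie, Adv. Neural Inf. Process. Syst. **32** (2019).

[9] L. Madden, arXiv:2405.13738.

[10] H. Mostafa, IEEE Trans. Neural Netw. Learn. Syst. **29**, 3227 (2018).

[11] L. van den Dries, *Tame Topology and O-minimal Structures* (Cambridge University Press, 1998), Chap. 4.

[12] E. Ott, C. Grebogi, and J. A. Yorke, Phys. Rev. Lett. **64**, 1196 (1990); S. Hayes, C. Grebogi, and E. Ott, Phys. Rev. Lett. **70**, 3031 (1993).

[13] W. Maass, Neural Comput. **8**, 1 (1996); **9**, 279 (1997).

[14] O. J. M. Smith, Chem. Eng. Prog. **53**, 217 (1957).

[15] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008).
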